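# One Rotation for Every Committee Size: Fair and Representative up to Logarithmically Many Seats

Claude

*Autonomous unpublished manuscript*

## Abstract

We study committees drawn from $n$ agents in a metric space when the committee size is not fixed in advance. Proportionally Representative Fairness (PRF) forbids under-representing a cohesive group, and the No Over-Representation Property (NORP) forbids over-representing one. We prove that the agents of every finite metric space can be arranged in a cycle so that, for every $k$, every $k$ consecutive agents satisfy both axioms up to $O(\log k)$ seats, with no relaxation of distances. The bound does not depend on $n$ or on any dimension. By a theorem of Schmidt it is optimal, even on the line.

Starting the cycle at a random agent gives everyone the same chance of selection. Starting it at a suitable agent gives a ranking in which every prefix has at most twice the optimal sum cost, and this factor is also optimal.

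The construction repeatedly halves the population by matching closest pairs and tossing coins. It runs in polynomial time and, with probability $1-\delta$, loses $O(\log(k/\delta))$ seats on all prefixes and $O(\log(n/\delta))$ seats on all runs of consecutive agents. The $O(\log k)$ bound for all such runs is an existence result.

## 1 Introduction

A committee that speaks for a population should resemble it. When the agents lie in a metric space, Jerrett and Anshelevich (2025) propose three requirements. Cohesive groups should have enough representatives nearby. No small region should hold more seats than its population justifies. The committee should also be close to the agents, as measured by the sum objective
$$\mathrm{cost}(X)=\sum_{v\in N}\sum_{x\in X}d(v,x).$$
For one given size $k$, they find a committee that meets the first two requirements and costs at most four times the optimum.

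Often, however, one committee is not enough. A standing assembly replaces its members a few at a time. A panel is enlarged without dismissing anyone. A reader stops at an unknown point in a list of representative items. In each case we need a single order of the agents that represents the population wherever it is cut. We determine how well this can be done in an arbitrary metric space.

**Lower and upper quotas.** Let $N$ be the set of $n$ agents, and let $X\subseteq N$ be a committee of size $k$. The *quota* of a set $S$ is $q(S)=k|S|/n$. Write $D(S)$ for the diameter of $S$, and $B(S,t)$ for the set of agents within distance $t$ of some member of $S$.

**Definition 1.1.** The committee $X$ satisfies *PRF up to $s$ seats* if, for every nonempty $S\subseteq N$,
$$|X\cap B(S,D(S))|>q(S)-1-s.$$
It satisfies *NORP up to $s$ seats* if, for every nonempty $Y\subseteq X$,
$$|Y|<q\big(B(Y,D(Y))\big)+1+s.$$

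For $s=0$ these are PRF (Aziz et al. 2024) and NORP in the form stated in Section 3 of Jerrett and Anshelevich. Suppose the agents form parties, with distance 0 within a party and 1 between parties. Then the two axioms are the lower and upper quota of apportionment.

**Rotations.** A *rotation* is a cyclic order of $N$, and a *window* is a set of consecutive agents in it. Choosing a starting agent turns a rotation into a ranking whose prefixes are windows.

A uniformly random rotation loses about $\sqrt k$ seats, even with two parties. On the line, low-discrepancy sequences do much better. A general metric space has no such ordering to exploit, and it may contain exponentially many overlapping cohesive groups. Selecting committees recursively does not obviously help either, since the axioms do not compose: an agent near a group's neighbor need not be near the group.

### Our Contributions

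Our main result (Theorem 5.1) is that **every finite metric space has a rotation in which every window of size $k$ satisfies PRF and NORP up to $O(\log k)$ seats.** The radii in both axioms are unchanged. No ranking can lose $o(\log k)$ seats, even on the line and even if the radii are enlarged by a constant factor (Proposition 4.1). Thus arbitrary metric spaces are, up to a constant, no harder than the line.

Because the guarantee covers every window, the starting point is free for other purposes (Theorem 6.1).

- A uniformly random start places every agent in every position with equal probability, and the quota guarantee holds for every outcome.
- A suitable fixed start makes every prefix a 2-approximation to the sum objective. The factor 2 is optimal (Proposition 4.2).
- The same factor is attainable for any one symmetric norm of the agents' costs. This includes the $\ell$-centrum objectives that Jerrett and Anshelevich ask about, subject to our loss in seats.

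| Result | Committees covered | Seats lost | Sum approximation | Polynomial time |
|---|---|---|---|---|
| Jerrett–Anshelevich | one fixed $k$ | 0 | 4 | yes |
| Theorems 5.1, 6.1 | all windows | $O(\log k)$ | 2 on all prefixes | not known |
| Theorems 5.2(a), 6.1 | all windows | $O(\log(n/\delta))$ | 2 on all prefixes | yes |
| Theorem 5.2(b) | all prefixes | $O(\log(k/\delta))$ | no claim | yes |

*Table 1. The quota guarantees in the last two rows hold with probability at least $1-\delta$.*

The results are asymptotic, and our constants are large. They give no lower quota to a group whose quota is below the stated loss. They also leave open whether, for one fixed $k$, the factor 4 can be reduced to 2 with no loss in seats.

## 2 Related Work

Proportionality in metric spaces was introduced by Chen et al. (2019). Kellerhals and Peters (2024) relate many of its variants. Ebadian and Micha (2024) combine approximate proportionality with equal selection probabilities. Closest to our motivation, Kalaycı and Micha (2026) ask that every initial segment of a sequence of panels be proportional. These works guard against under-representation. Upper quotas were introduced for metric committees by Jerrett and Anshelevich (2025), and are studied for approval ballots by Baychkov et al. (2026).

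Choosing committees as prefixes of one ranking is known as house or committee monotonicity. For parties, the quota method of Balinski and Young (1975) is monotone and meets both quotas. For hierarchies of groups, Schmidt-Kraepelin et al. (2025) obtain monotonicity with either quota, and both quotas without monotonicity. Aziz et al. (2025) combine monotonicity with proportionality for solid coalitions under ranked preferences.

The ingredients of our algorithm are familiar. Randomly splitting the pairs of a matching is a standard method in discrepancy theory (Matoušek et al. 1993), where the bounds depend on a dimension parameter. Each of our rounding steps is a pivotal step (Deville and Tillé 1998). Applying such steps to nearest neighbors is the idea of the local pivotal method (Grafström et al. 2012). Recursive randomized orders appear in scrambled nets (Owen 1995) and in planar survey design (Stevens and Olsen 2004). Our contribution is the analysis, which gives an optimal two-sided bound in every metric space. One step borrows the idea of containers (Kleitman and Winston 1982).

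## 3 Model and Techniques

Throughout, $d$ is a pseudometric on $N$, and $d(P,Q)$ is the least distance between a member of $P$ and a member of $Q$. Constants in $O(\cdot)$ are absolute, and $O(\log k)$ means $O(\log 2k)$.

We treat the two axioms together. Call a pair $(P,Q)$ of nonempty sets *separated* if
$$d(P,Q)>\min\{D(P),D(Q)\}.$$
This is a form of the semi-separation of Varadarajan (1998). Passing to nonempty subsets of $P$ and $Q$ preserves it. The *error* $\mathrm{err}(X)$ is the least $s\ge0$ such that
$$|X\cap P|\le k-q(Q)+s\qquad\text{for every separated pair }(P,Q).\tag{1}$$
For $X\subseteq W\subseteq N$, we write $\mathrm{err}_W(X)$ for the error when $W$ is regarded as the whole population.

**Lemma 3.1.**

(a) If $\mathrm{err}(X)\le s$, then $X$ satisfies PRF and NORP up to $s$ seats.

(b) If $X$ and $X'$ are disjoint, then $\mathrm{err}(X\cup X')\le\mathrm{err}(X)+\mathrm{err}(X')$.

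*Proof.* For PRF, apply (1) with $Q=S$ and $P=N\setminus B(S,D(S))$. For NORP, apply it with $P=Y$ and $Q=N\setminus B(Y,D(Y))$. If the complement in question is empty, the axiom holds trivially. Part (b) holds because $|X\cap P|$ and $k-q(Q)$ are both additive in $X$. ∎

In Sections 3 and 5 we assume that $n=2^L\ge2$. Appendix A removes this assumption.

**Techniques.** We enclose the tighter side of a separated pair in a ball, of which there are only polynomially many. The number of seats in that ball fluctuates because some matched pairs cross its boundary. The fluctuation can be of order $\sqrt k$, so we must show that it is harmless. This takes three steps.

1. A potential function bounds the fluctuation by a parameter $h$, which measures the short pairs crossing the boundary. The bound covers all halving levels at once, so we pay only one logarithm.
2. When $h$ is large, (1) has slack. Either the members in $P$ have many neighbors across the boundary, or they must avoid a large part of their own side. A random test set captures this for all $P$ simultaneously.
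3. A sampling argument replaces $\log n$ by $\log k$. Conditional expectations then give one outcome that works for all windows.

## 4 Limits on Seats and Cost

We first show that neither the loss in seats nor the cost factor can be improved. The first bound follows directly from a classical theorem.

**Theorem (Schmidt 1972).** There is a constant $c_0>0$ such that, for all $y_1,\dots,y_m\in[0,1)$, some $k\le m$ and $a\in(0,1]$ satisfy
$$\big|\,|\{i\le k:y_i<a\}|-ka\,\big|\ge c_0\log m.$$

**Proposition 4.1.** For every $\alpha\ge1$ and every $n$, there is an instance on the line with the following property. Suppose the first $m$ prefixes of a ranking satisfy PRF and NORP up to $s$ seats, with all radii multiplied by $\alpha$. Then $s>c_0\log m-2$.

*Proof.* Place agent $i\in\{1,\dots,n\}$ at $(\alpha+2)^i$, and let $S_j=\{1,\dots,j\}$. Then $B(S_j,\alpha D(S_j))=S_j$. Let $X_k$ be the prefix of size $k\le m$. PRF for $S_j$ and NORP for $X_k\cap S_j$ give
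$$\big|\,|X_k\cap S_j|-kj/n\,\big|<s+1.$$
If $x_i$ is the $i$th agent in the ranking, put $y_i=(x_i-1)/n$. For $j=\lceil an\rceil$ we have $|\{i\le k:y_i<a\}|=|X_k\cap S_j|$ and $|ka-kj/n|\le1$. Schmidt's theorem now gives $s+2>c_0\log m$. ∎

The second bound uses the star example of Jerrett and Anshelevich, which survives a loss in seats.

**Proposition 4.2.** For every function $s(k)=o(k)$, there are instances in which every committee satisfying NORP up to $s(k)$ seats costs at least $2-o(1)$ times the optimum.

*Proof.* Take a star with $k-1$ unit edges, and put $k$ agents at each of its $k$ vertices. A member at the center costs $k(k-1)$, and a member at a leaf costs $k(2k-3)$. The optimum seats the whole center. NORP allows fewer than $s(k)+2$ members there. The ratio is therefore at least $(k-s(k)-2)(2k-3)/(k(k-1))$. ∎

## 5 Main Result: One Rotation for All Sizes

Our rotation is the output of the following procedure on $N$, read cyclically.

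> **Algorithm 1: Halve$(W)$**
> 1. If $|W|=1$, return its only agent.
> 2. Repeatedly match two closest unmatched agents of $W$, breaking ties by a fixed rule.
> 3. For each pair, toss a fair coin to send one agent to $W'$ and the other to $W''$.
> 4. Return Halve$(W')$ followed by Halve$(W'')$.

The algorithm only compares distances. It takes $O(n^2\log n)$ time.

**Theorem 5.1.** Every finite pseudometric space has a rotation in which every window of size $k$ has error $O(\log k)$. In particular, every such window satisfies PRF and NORP up to $O(\log k)$ seats.

**Theorem 5.2.** For every $\delta\in(0,1)$, each of the following holds for the output of Algorithm 1 with probability at least $1-\delta$.

(a) Every window has error $O(\log(n/\delta))$.

(b) For every $k$, the prefix of size $k$ has error $O(\log(2k/\delta))$.

The calls of the algorithm form a binary tree. We call them *nodes*, and identify each node with its set of agents. Each node occupies a fixed interval of positions and has its own coins. A *piece* is a prefix or suffix of the order of some node. Given a threshold $t$, an agent is *stranded* in a node if its partner there is at distance greater than $t$.

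**Lemma 5.3.**

(a) The agents stranded in one node are at pairwise distance greater than $t$.

(b) Every window is a piece or a disjoint union of two pieces.

(c) A piece of size $k$ in fixed positions has the same distribution as the first $k$ agents of the output.

*Proof.* (a) Suppose $d(u,v)\le t$. Whichever of $u,v$ is matched first receives a partner within distance $t$, because the pair $\{u,v\}$ is still available.

(b) A window that wraps around is a suffix and a prefix of the root. Any other window with at least two agents meets both children of the smallest node containing it. It is then a suffix of one child and a prefix of the other.

(c) The two children of a node are exchangeable. Hence all nodes of a given size, together with their orders, have the same distribution, and this distribution is invariant under reversing the order. ∎

The main work is to analyze a single prefix.

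**Proposition 5.4.** Fix $1\le k\le n$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the set $X$ of the first $k$ agents has error $O(\log(n/\delta))$.

Theorem 5.2(a) follows from this proposition, Lemmas 3.1(b) and 5.3, and a union bound over the at most $n^2$ pieces.

### 5.1 A potential function

Fix $k$ and put $p=k/n$, so that $q(S)=p|S|$. The set $X$ is determined by the coins in the nodes $W_0=N,W_1,\dots,W_L$ that contain position $k$. We reveal these coins one pair at a time, from the root down. Let $z_v$ be the conditional probability that $v\in X$, and write $z(A)=\sum_{v\in A}z_v$. Initially $z_v=p$ for all $v$. At the end, $z$ is the indicator of $X$.

At the start of level $j$, all agents in $W_j$ have a common value $a$, namely the fraction of the positions of $W_j$ that belong to the prefix. The coin of a pair $\{x,x'\}$ performs the step
$$(z_x,z_{x'})=(a,a)\ \longmapsto\ (a+\xi w,\ a-\xi w),\qquad w=\min\{a,1-a\},\tag{2}$$
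where $\xi$ is a uniform sign. Indeed, the two halves receive the values $2a$ and $0$ when $a\le1/2$, and the values $1$ and $2a-1$ otherwise. In either case one of the two coordinates becomes an integer.

Let $\sigma_v=z_v(1-z_v)$. For a graph $H$ on $N$ and a set $R\subseteq N$, define
$$\Phi_R(z)=\min_{U\supseteq R}\Big(\sum_{v\in U}\sigma_v+\sum_{\substack{uv\in H\\ u,v\notin U}}\sigma_u\sigma_v\Big).$$
This quantity is a budget for the future variance caused by pairs that are edges of $H$ or that meet $R$. It vanishes at the end of the process. Adding $v$ to a minimizing set $U$ shows that
$$\Phi_{R\cup\{v\}}(z)\le\Phi_R(z)+\sigma_v.\tag{3}$$

**Lemma 5.5.** Let $A\subseteq N$, let $0<\lambda\le1/16$, and put $\theta=8\lambda^2$. Consider a step (2) on a pair $\{x,x'\}$. Suppose that, if exactly one of $x,x'$ lies in $A$, then the pair is an edge of $H$ or meets $R$. Then the step does not increase the expectation of
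$$\exp\big(\lambda z(A)+\theta\,\Phi_R(z)\big).$$

*Proof.* We may assume $w>0$. Let $U$ attain the minimum before the step. Define $b_x=1$ if $x\in U$. Otherwise let $b_x$ be the sum of $\sigma_u$ over the neighbors $u$ of $x$ outside $U\cup\{x'\}$. Then $b_x\le1$, since otherwise adding $x$ to $U$ would lower the minimum. Define $b_{x'}$ symmetrically. Let $\iota=1$ if $xx'$ is an edge with both ends outside $U$, and let $\iota=0$ otherwise.

The terms of the objective that involve $x$ or $x'$ are
$$b_x\sigma_x+b_{x'}\sigma_{x'}+\iota\,\sigma_x\sigma_{x'}.$$
The step changes $\sigma_x$ by $\xi w(1-2a)-w^2$, and it changes $\sigma_{x'}$ by $-\xi w(1-2a)-w^2$. Their product falls from $a^2(1-a)^2\ge w^2/4$ to zero. Keeping the same set $U$, we find that $\Phi_R$ changes by at most
$$\xi w(1-2a)(b_x-b_{x'})-w^2\beta,\qquad\text{where }\beta=b_x+b_{x'}+\iota/4.$$

The value $z(A)$ changes by $\xi w\eta$, where $\eta=\mathbf 1_A(x)-\mathbf 1_A(x')$. If $\eta\ne0$, the hypothesis implies that the pair meets $U$ or that $\iota=1$. Thus $\eta^2\le4\beta$. Also $(b_x-b_{x'})^2\le\beta$, because both numbers lie in $[0,1]$.

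Using $\mathbb E\,e^{\xi y}\le e^{y^2/2}$ and $(y+y')^2/2\le y^2+y'^2$, the logarithm of the expected multiplicative change is at most
$$w^2\big(\lambda^2\eta^2+\theta^2(b_x-b_{x'})^2-\theta\beta\big)\le w^2\beta\big(\theta/2+\theta^2-\theta\big)\le0.\qquad∎$$

### 5.2 One ball

Fix an agent $u$ and a threshold $t\ge0$, and let $B=B(\{u\},t)$. Let $H$ be the bipartite graph joining $x\in B$ to $y\notin B$ whenever $d(x,y)\le t$. Choose a maximal set $E'$ of edges of $H$ with maximum degree at most $\Delta=\lceil1/p\rceil$, and put
$$h=p^2|E'|.$$

For the initial vector $z$ we have
$$\Phi_\emptyset(z)\le3h.\tag{4}$$
To see this, let $U$ be the set of agents of degree $\Delta$ in $E'$. Then $p|U|\le2p|E'|/\Delta\le2h$. By maximality, every edge of $H$ that avoids $U$ lies in $E'$. Since every $\sigma_v\le p$, inequality (4) follows.

We consider both *sides* $F\in\{B,N\setminus B\}$. For $T\subseteq F$, define a random variable $\nu(T)$ and a number $\gamma$ as follows.

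- If $F=B$, then $\nu(T)$ is the largest size of a subset of $(X\cap F)\setminus T$ with diameter at most $t$, and $\gamma=0$.
- If $F=N\setminus B$, then $\nu(T)=|(X\cap F)\setminus T|$ and $\gamma=q(B\setminus K)$. Here $K$ is a fixed largest subset of $B$ with diameter at most $t$.

In both cases put $\rho=q(F)+\gamma/2+L$.

**Lemma 5.6.** For every fixed $T\subseteq F$ and every $0<\lambda\le1/16$,
$$\mathbb E\exp\big(\lambda(\nu(T)-\rho)\big)\le\exp\big(\lambda(24\lambda h-q(T)/2)\big).$$

*Proof.* We follow the exponent $\lambda z(A)+\theta\Phi_R(z)$, where $\theta=8\lambda^2\le\lambda/2$. The sets $A$ and $R$ are adjusted at the start of each level, when its matching is known but its coins are not.

*The side $F=B$.* Start with $A=B\setminus T$ and $R=T$. At each level, move every stranded agent of $A$ from $A$ to $R$. By (3), moving $x$ changes the exponent by at most $-\lambda z_x+\theta\sigma_x\le0$.

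Now consider a pair with $x\in A$ and $x'\notin A$. Since $x$ is not stranded, $d(x,x')\le t$. Either $x'\in B\setminus A=R$, or $x'\notin B$ and the pair is an edge of $H$. So Lemma 5.5 applies to every step. By (3) and (4), the final set $A$ satisfies
$$\mathbb E\,e^{\lambda|X\cap A|}\le\exp\big(\lambda(q(F)-q(T))+\theta(q(T)+3h)\big).$$
By Lemma 5.3(a), a set of diameter at most $t$ contains at most one agent stranded at each level. Hence $\nu(T)\le|X\cap A|+L$, and the claim follows.

*The side $F=N\setminus B$.* Keep $A=F\setminus T$ fixed, and start with $R=T\cup(B\setminus K)$. At each level, at most one agent of $K$ is stranded. Add that agent to $R$. By (3), this raises the exponent by at most $\theta/4\le\lambda$.

Consider a pair with $x\in A$ and $x'\notin A$. If $x'\in T$, or if $x'$ is a stranded agent of $B$, then $x'\in R$. Otherwise the pair is an edge of $H$. So Lemma 5.5 again applies to every step, and
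$$\mathbb E\,e^{\lambda\nu(T)}\le\exp\big(\lambda(q(F)-q(T)+L)+\theta(q(T)+\gamma+3h)\big).$$
The claim follows from $\theta\le\lambda/2$. ∎

It remains to pay for the term $24\lambda h$. Let $Z$ contain each agent of $N\setminus F$ independently with probability $p/2$, independently of the algorithm. Let $T_Z\subseteq F$ be the set of $H$-neighbors of $Z$. Call $Z$ *heavy* if $q(T_Z)\ge h/16$.

**Lemma 5.7.** If $G\subseteq N\setminus F$ and $q(G)<h/4$, then
$$\Pr[\,Z\text{ is heavy and }Z\cap G=\emptyset\,]\ge \frac{e^{-q(G)}}{16n^3}.$$

*Proof.* First, $\Pr[Z\cap G=\emptyset]=(1-p/2)^{|G|}\ge e^{-q(G)}$. Condition on this event.

Let $E''$ consist of the edges of $E'$ that avoid $G$. Since $p\Delta\le2$, we have $p^2|E''|\ge h-2q(G)\ge h/2$. An agent of $F$ with degree $j\le\Delta$ in $E''$ belongs to $T_Z$ with probability at least $1-e^{-pj/2}\ge pj/4$. Thus the conditional expectation of $q(T_Z)$ is at least $p^2|E''|/4\ge h/8$.

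Since $q(T_Z)\le n$, the set $Z$ is heavy with conditional probability at least $h/(16n)$. Finally, $h>0$ implies $h\ge p^2\ge n^{-2}$. ∎

*Proof of Proposition 5.4.* Put $\lambda_1=2^{-11}$, $\lambda_2=2^{-23}$ and $r=\ln(4n^3/\delta)$. For a fixed $u$, $t$ and $F$, consider the two inequalities
$$\mathbb E_Z\Big[\mathbf 1_{\{Z\text{ heavy}\}}\exp\big(\lambda_1(\nu(T_Z)-\rho+h/64)\big)\Big]\le e^r,\tag{5}$$
$$\nu(\emptyset)\le\rho+24\lambda_2h+r/\lambda_2.\tag{6}$$
Since $24\lambda_1\le1/64$, Lemma 5.6 shows that the left side of (5) has expectation at most 1 over $X$. By Markov's inequality, (5) fails with probability at most $e^{-r}$. Lemma 5.6 with $T=\emptyset$ gives the same bound for (6).

We only use thresholds $t$ that occur as distances, including 0. There are then at most $2n^3$ triples $(u,t,F)$. So with probability at least $1-\delta$, both inequalities hold for all of them. Assume that they do.

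Let $(P,Q)$ be separated, put $Y=X\cap P$, and let $t=\min\{D(P),D(Q)\}$. We choose the ball and the side as follows.

- If $t=D(P)$, take $u\in P$ and $F=B$.
- Otherwise take $u\in Q$ and $F=N\setminus B$.

In both cases $P\subseteq F$ and $Q\cap F=\emptyset$. Let $G\subseteq N\setminus F$ be the set of $H$-neighbors of $Y$, and put $g=q(G)$.

Separation gives $G\cap Q=\emptyset$, so $g\le q(N\setminus(F\cup Q))$. The same bound holds for $\gamma$. Indeed, $\gamma=0$ in the first case. In the second case, $Q$ is a subset of $B$ with diameter $t$, so $|K|\ge|Q|$. Therefore
$$\rho+g/2\le k-q(Q)+L.\tag{7}$$
Moreover, $|Y|\le\nu(T)$ for every $T\subseteq F$ disjoint from $Y$. We now distinguish two cases.

*Case 1: $g\ge\lambda_1h/64$.* Then $24\lambda_2h\le g/2$, so (6) gives
$$|Y|\le\rho+g/2+r/\lambda_2.$$

*Case 2: $g<\lambda_1h/64$.* Whenever $Z$ avoids $G$, the set $T_Z$ avoids $Y$, and so $\nu(T_Z)\ge|Y|$. By Lemma 5.7 and (5),
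$$e^r\ \ge\ \frac{e^{-g}}{16n^3}\exp\big(\lambda_1(|Y|-\rho+h/64)\big)\ \ge\ \frac{\exp(\lambda_1(|Y|-\rho))}{16n^3}.$$
Thus $|Y|\le\rho+(r+\ln(16n^3))/\lambda_1$.

In both cases, (7) gives $|X\cap P|\le k-q(Q)+O(\log(n/\delta))$. ∎

### 5.3 Removing the dependence on $n$

We next show that a node of size about $k^4$ can stand in for the whole population.

For each nonempty $Y\subseteq N$, fix a largest set $Q_Y\subseteq N$ such that $(Y,Q_Y)$ is separated. If there is none, put $Q_Y=\emptyset$. The *density* of a set $Q$ in $W$ is $|Q\cap W|/|W|$. Call a node $W$ of size $M\ge2$ *balanced* if, for every nonempty $Y\subseteq W$, the density of $Q_Y$ in each child differs from its density in $W$ by at most $3\sqrt{|Y|\ln M/M}$.

**Lemma 5.8.**

(a) Given the coins above it, a node of size $M\ge2$ is unbalanced with probability at most $1/(4M)$.

(b) Suppose every proper ancestor of $W$ is balanced. Then every $X\subseteq W$ with $|X|^4\le|W|$ satisfies $\mathrm{err}(X)\le\mathrm{err}_W(X)+O(1)$.

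*Proof.* (a) For a fixed $Y$, the change in density is $1/M$ times a sum of at most $M/2$ independent signs. By Hoeffding's inequality, it exceeds the allowed amount with probability at most $2M^{-9|Y|}$. Summing over $Y$ gives at most $\sum_{j\ge1}2M^{-8j}\le1/(4M)$.

(b) Let $k=|X|$ and $M=|W|$. Take a separated pair $(P,Q)$ for which $Y=X\cap P$ is nonempty; the other pairs satisfy (1) trivially. Since $(Y,Q)$ is separated, $|Q|\le|Q_Y|$. The densities of $Q_Y$ in $N$ and in $W$ differ by at most
$$\sum_{i\ge1}3\sqrt{\frac{k\ln(2^iM)}{2^iM}}=O\Big(\sqrt{\frac{k\ln 2M}{M}}\Big)=O(1/k),$$
where the last step uses $k^4\le M$. Hence
$$|Y|+q(Q)-k\le|Y|+k\frac{|Q_Y\cap W|}{M}-k+O(1)\le\mathrm{err}_W(X)+O(1).$$
The final inequality holds because $Q_Y\cap W$ is either empty or separated from $Y$. ∎

*Proof of Theorem 5.1.* To each node $W$ of size $M\ge2$ we attach the following *bad events*:

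- $W$ is unbalanced;
- for each piece $X\subseteq W$, the event that $\mathrm{err}_W(X)>c\log M$.

A piece contained in $W$ is a prefix or suffix of $W$ or of a node below it. Apply Proposition 5.4 and Lemma 5.3(c) to the population $W$. For a large enough absolute constant $c$, each event of the second kind has probability at most $1/(4M^3)$, given any outcome of the coins above $W$. There are at most $M^2$ such events. So the conditional expected number of bad events attached to $W$ that occur is at most $1/(2M)$.

Each bad event is determined by the coins on the path from the root to a single leaf in $W$, which we call its leaf. For a prefix, take its last position. For a suffix, take its first position. For unbalancedness, take any position of $W$.

We now fix the coins from the root down. Suppose the coins above a node $W$ have been fixed. Let $\varphi(W)$ be the conditional expected number of bad events that occur, among those attached to a proper ancestor of $W$ and having their leaf in $W$. We maintain
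$$\varphi(W)\le\frac1{2|W|}.$$
At the root, $\varphi=0$. At any other stage, adding the events attached to $W$ itself gives a conditional expectation of at most $1/|W|$. Some outcome of the coins of $W$ keeps it at most $1/|W|$. For this outcome the children satisfy $\varphi(W')+\varphi(W'')\le1/|W|$, which is the invariant for both.

At a leaf, $\varphi$ is an integer and is at most $1/2$. So no bad event occurs.

Let $X$ be a piece of size $k$ in the resulting order. It lies in a node of size less than $2k$. Let $W$ be the smallest node that contains $X$ and has size at least $\max\{2,k^4\}$, or the root if there is no such node. Then $|W|\le2k^4$, so $\mathrm{err}_W(X)=O(\log k)$. If $W$ is not the root, Lemma 5.8(b) transfers this bound to $\mathrm{err}(X)$. Lemmas 5.3(b) and 3.1 extend it to all windows. ∎

*Proof of Theorem 5.2(b).* By Lemma 5.8(a), with probability at least $1-\delta/2$ all leftmost nodes of size greater than $1/\delta$ are balanced.

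For each $k$, let $W$ be the smallest leftmost node of size at least $\max\{k^4,1/\delta\}$, or the root if there is none. Apply Proposition 5.4 within $W$, with failure probability $\delta/(4k^2)$. These probabilities sum to less than $\delta/2$. Outside the failure events, the prefix $X$ of size $k$ has $\mathrm{err}_W(X)=O(\log(2k/\delta))$. If $W$ is not the root, Lemma 5.8(b) completes the proof. ∎

## 6 Equal Chances and Low Cost

We now choose where the rotation starts. Let $\|\cdot\|$ be a norm on $\mathbb R^N$ that is invariant under permutations and sign changes of the coordinates. Such a *symmetric norm* is monotone on nonnegative vectors. Define
$$\mathrm{cost}_{\|\cdot\|}(X)=\Big\|\Big(\sum_{x\in X}d(v,x)\Big)_{v\in N}\Big\|.$$
The $L_1$ norm gives the sum objective. The sum of the $\ell$ largest coordinates gives the $\ell$-centrum objective. Let $\mathrm{OPT}_k$ be the minimum cost over all committees of size $k$, fair or not.

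**Theorem 6.1.** Fix any rotation.

(a) If the starting agent is uniformly random, every agent belongs to the prefix of size $k$ with probability exactly $k/n$. For the sum objective, the expected cost of this prefix is at most $2\,\mathrm{OPT}_k$.

(b) For every symmetric norm, there is one starting agent such that, for every $k$, the prefix of size $k$ costs at most $2\,\mathrm{OPT}_k$. For the sum objective, this agent can be found in $O(n^2)$ time.

*Proof.* For a distribution $\pi$ on $N$, let $f_\pi(v)=\mathbb E_{o\sim\pi}\,d(v,o)$. Choose $\pi$ to minimize $\|f_\pi\|$. Write $f=f_\pi$, and let $\bar f$ be its average over $N$. Comparing with the uniform distribution on an optimal committee gives $\mathrm{OPT}_k\ge k\|f\|$. The triangle inequality gives $d(v,x)\le f(v)+f(x)$. Therefore
$$\mathrm{cost}_{\|\cdot\|}(X)\le k\|f\|+\|\mathbf 1\|\sum_{x\in X}f(x).\tag{8}$$
The vector $\bar f\,\mathbf 1$ is an average of permutations of $f$, so $\bar f\,\|\mathbf 1\|\le\|f\|$.

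In (a), the selection probabilities are immediate. They give $\mathbb E\sum_{x\in X}f(x)=k\bar f$, and the cost bound follows from (8).

For (b) we use the cycle lemma argument of Dvoretzky and Motzkin (1947). List the rotation periodically as $v_1,v_2,\dots$. The partial sums of $f(v_i)-\bar f$ are periodic. Start immediately after an index at which they are largest. Every prefix $X$ of size $k$ then satisfies $\sum_{x\in X}f(x)\le k\bar f$, and (8) gives the bound. For the sum objective, $\pi$ can be taken to be concentrated on an agent of minimum total distance. ∎

Applied to the rotation of Theorem 5.1, part (b) gives a single ranking whose prefixes are all within $O(\log k)$ seats of both quotas and within a factor 2 of the optimal sum cost. By Section 4, both bounds are optimal, the first up to a constant factor.

## 7 Conclusion

In every finite metric space, one rotation meets lower and upper quotas for all committee sizes, with a logarithmic loss in seats that cannot be avoided. Equal chances, or the best possible sum approximation on all prefixes, come at no further loss.

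Three questions remain. Can the loss for a group with quota $\ell$ be $O(\log\ell)$, independently of $k$? Can a rotation with error $O(\log k)$ on all windows be found in polynomial time? For one fixed $k$, is there an equal-chance lottery over committees that satisfy PRF and NORP exactly?

## Appendix A: When $n$ Is Not a Power of Two

Add a set $J$ of dummy agents so that the new population size $n'<2n$ is a power of two. Place the dummies at distance 0 from each other and at distance $D(N)+1$ from every real agent. Order the enlarged population, and then delete the dummies.

Every resulting window $X$ equals $X'\cap N$ for a window $X'$ of the enlarged order. If $X$ is a prefix, we can take $X'$ to be a prefix. Let $k=|X|$ and $k'=|X'|$, and let $s$ be the error of $X'$ in the enlarged population. We claim that $\mathrm{err}(X)\le2s$.

Both $(N,J)$ and $(J,N)$ are separated, so
$$|k-k'n/n'|\le s.\tag{9}$$
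Let $(P,Q)$ be separated in $N$. If $D(P)\le D(Q)$, then $(P,Q\cup J)$ is separated, and
$$|X\cap P|\le\frac{k'}{n'}(n-|Q|)+s\le\frac kn(n-|Q|)+2s.$$
Otherwise $(P\cup J,Q)$ is separated, and
$$|X\cap P|+(k'-k)\le k'-\frac{k'}{n'}|Q|+s.$$
By (9), this again gives $|X\cap P|\le k-k|Q|/n+2s$, proving the claim.

Finally, (9) gives $k'\le2(k+s)$. If $s=O(\log k')$, then $k'=O(k)$. If $s=O(\log(2k'/\delta))$, then $k'=O(k+\log(1/\delta))$. Theorems 5.1 and 5.2 therefore hold for every $n$.

## Appendix B: Other Fairness Concepts

Jerrett and Anshelevich also consider metric Justified Representation (mJR). Let the *radius* of a set $S$ be the least radius of a ball that is centered at an agent and contains $S$. The axiom requires every set $S$ of $n/k$ agents to have a representative within that distance of some member of $S$. We omit mJR because it can be incompatible with exact NORP.

Take the tree metric with two hubs at distance $1/2$, each joined to 11 leaves by unit edges. Put one agent at each vertex, so that $n=24$, and let $k=3$.

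Each hub has at least $8=n/k$ unselected leaves. Any eight of them have radius 1, and the only other agent within distance 1 of them is their hub. So mJR forces both hubs into the committee. But the two hubs have diameter $1/2$, and only two agents lie within that distance of them, while NORP requires more than eight.

Consequently, the mJR assertion in Theorem 5.1 of their October 2025 version cannot hold as stated. Its proof assumes that the center of $S$ is still uncovered. This does not concern their assertions about PRF, NORP, or cost.
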